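# Correctable Data Injection Attacks on Stochastic Cyber-Physical Systems: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper, we give a short, self-contained proof of a theorem of Yong, Zhu and Frazzoli. In a linear stochastic system with $l$ sensors and a known mode of operation, the state and the attack signals can both be estimated with vanishing bias only if there are at most $l$ attack signals, and some systems attain this bound. The original proof rests on strong detectability, invariant zeros and an optimal input and state filter. We replace these by one count of linear equations and two scalar examples. The upper bound is proved for arbitrary time-varying system matrices and arbitrary estimators. It also holds when only the state is estimated, provided that the attack channels are linearly independent at every time.

## 1. INTRODUCTION

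A cyber-physical system (CPS) exchanges its control commands and measurements over communication links, and an adversary with access to these links can add false data to both. The operator then has to infer the state of the plant from corrupted, noisy measurements. A basic design question is how many corrupted signals can be tolerated. For linear stochastic systems in a known mode, [Yong et al. 2017, Theorem 4.3] answers that the maximum number of asymptotically correctable attacks is the number of sensors. This fundamental limitation is our subject.

***Literature review.*** The proof in [Yong et al. 2017] imports three results from [Yong et al. 2016]:

- Asymptotically unbiased estimation requires strong detectability, a notion due to [Hautus 1983].
- Strong detectability is equivalent to a rank condition on the Rosenbrock system matrix. Comparing the numbers of rows and columns then gives the bound.
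- An optimal input and state filter gives asymptotically unbiased estimates under suitable conditions. It is applied, after a computation of invariant zeros, to two examples that attain the bound.

The Rosenbrock test concerns constant matrices, whereas the system in the theorem may vary with time.

For time-invariant systems, the obstruction itself is classical. A system with more inputs than outputs is not left invertible, and invertibility can be decided by rank tests on a finite horizon determined by the state dimension [Sain and Massey 1969; Willsky 1974]. That output-nulling inputs give undetectable attacks is also well known (e.g., [Pasqualetti et al. 2013; Teixeira et al. 2015; Weerakkody et al. 2015]). For time-varying systems, [Yong et al. 2016] counts equations to obtain necessary conditions for finite-time reconstruction. The continuous-time observer theory of [Tranninger et al. 2021] assumes from the outset that there are at least as many outputs as unknown inputs.

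The construction closest to ours is that of [Kim et al. 2018] for time-invariant sampled-data systems. They divide time into blocks, find an output-nulling input on each block by counting dimensions, use a column rank condition to show that it moves the state, and rescale it. The state left over from one block must be hidden during the next. For this they need a range condition (their Assumption 1(c)) and a recursively computed compensating input.

***Contributions.*** We prove the theorem using only linearity and the fact that a homogeneous linear system with more unknowns than equations has a nonzero solution. The finite-horizon count, the blockwise rescaling and the comparison of indistinguishable attacks all appear in the works above. The simplification comes from requiring the attack to *undo its own effect on the state* by the end of each block. With $n$ states, this costs $n$ more equations, and a block of $n+1$ steps has enough unknowns to pay for them. The blocks then do not interact, so no compensation, range condition or time invariance is needed. For achievability, we give systems whose estimates can be read directly from the measurements, for every number of sensors and every division into actuator and sensor attacks.

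***Paper Organization.*** Section 2 shows the idea on a scalar plant, and Section 3 fixes the model. Section 4 states and proves the theorem. Section 5 revisits the examples of [Yong et al. 2017], and Section 6 concludes.

## 2. MOTIVATING EXAMPLE

Consider a scalar plant whose actuator and only sensor are both attacked:

$$x_{k+1}=a_kx_k+d^a_k+w_k,\qquad y_k=x_k+d^s_k+v_k .$$

At each even time, the attacker injects $(d^a_k,d^s_k)=(1,0)$, which raises the next state by $1$. At each odd time, the attacker injects $(-a_k,-1)$, which hides this deviation from the sensor and removes it from the next state. The measurements are exactly those of the unattacked plant, although the state deviates by $0,1,0,1,\dots$. No estimator can be asymptotically unbiased in both situations.

Such an attack had to exist. Over two steps, the attacker chooses four numbers subject to three homogeneous linear constraints: two for the outputs and one for the final state. The general proof is the same count.

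## 3. PROBLEM FORMULATION

### 3.1. System Description

As in [Yong et al. 2017, Section 4.2], the mode of operation and the attack locations are fixed and known. Dropping the mode superscript, the system is

$$
\begin{aligned}
x_{k+1}&=A_kx_k+B_ku_k+G_kd_k+w_k,\\
y_k&=C_kx_k+D_ku_k+H_kd_k+v_k,
\end{aligned}\qquad k\ge 0, \tag{1}
$$

with state $x_k\in\mathbb R^n$, known input $u_k\in\mathbb R^m$, attack signal $d_k\in\mathbb R^p$ and output $y_k\in\mathbb R^l$. The matrices may depend on $k$ in any way, so (1) also covers any prescribed sequence of modes.

***Attacker Model Assumptions.*** The attacker may use any sequence $\{d_k\}$ in $\mathbb R^p$.

***System Assumptions.*** The noise signals $w_k$ and $v_k$ have zero mean, and their joint law does not depend on the attack. This includes the Gaussian white noise of the original model.

***Knowledge of the System Operator/Defender.*** The defender knows all system matrices and observes $u$ and $y$. An *estimator* is any family of measurable functions $\hat x_k$, $\hat d_{k-1}$ of these data. The upper bound allows them to depend even on future data. The estimators that attain the bound use data up to time $k$ only.

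### 3.2. Security Problem Statement

**Problem 1.** *For systems of the form (1) with $l$ sensors,*

1. *bound the number $p$ of attack signals for which an estimator can have vanishing bias under every attack, and*
2. *exhibit systems and estimators that attain the bound.*

## 4. FUNDAMENTAL LIMITATIONS OF ATTACK-RESILIENT ESTIMATION

### 4.1. Number of Asymptotically Correctable Signal Attacks

We use the notion of correctability from [Yong et al. 2017, Definition 4.1].

**Definition 4.1 (Correctable Signal Attacks).** The $p$ signal attacks in (1) are *asymptotically correctable* if a single estimator satisfies, for every $x_0$ and every attack sequence,

$$\mathbb E[\hat x_k-x_k]\to0, \tag{2}$$

$$\mathbb E[\hat d_{k-1}-d_{k-1}]\to0 \tag{3}$$

as $k\to\infty$. They are *exponentially correctable* if the convergence is exponentially fast.

**Remark 4.2.** The original definition places (3) in parentheses, so we also treat the reading in which only (2) is required. Under that reading, channels that have no effect cannot be counted, since zero columns could otherwise be appended to $G_k$ and $H_k$ at will. For that reading only, we assume

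$$\operatorname{rk}\begin{bmatrix}G_k\\H_k\end{bmatrix}=p\quad\text{for all }k. \tag{4}$$

For constant matrices, (4) is the standing normalization of [Yong et al. 2016], on which the original proof is based. For time-varying matrices, full rank at a single time would not suffice. For example, if $n=p$, the matrices $A_k,B_k,H_k$ vanish, $G_0=I$ and $G_k=0$ for $k\ge1$, then $\hat x_k=0$ satisfies (2) for every $p$.

**Theorem 4.3 (Maximum Correctable Data Injection Attacks).** *Among systems (1) with $l\ge1$ sensors, the maximum number of asymptotically, or exponentially, correctable signal attacks is $p^*=l$. More precisely:*

*(i) If $p>l$, no estimator satisfies (3) for all attack sequences. If (4) also holds, no estimator satisfies (2) for all attack sequences. Both statements hold even when $x_0$ is known.*

*(ii) For all integers $p_a,p_s\ge0$ with $p_a+p_s=l$, there is a time-invariant system satisfying (4), with $l$ sensors, $p_a$ actuator attacks and $p_s$ sensor attacks, for which an estimator makes both biases zero for all $k\ge2$, all $x_0$ and all attack sequences.*

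**Proof.** (i) Divide time into consecutive blocks of $n+1$ steps. On a block $\{t,\dots,t+n\}$, take unknowns $\delta_t,\dots,\delta_{t+n}\in\mathbb R^p$, define

$$\xi_t=0,\qquad \xi_{k+1}=A_k\xi_k+G_k\delta_k\quad(t\le k\le t+n), \tag{5}$$

and require

$$C_k\xi_k+H_k\delta_k=0\quad(t\le k\le t+n),\qquad \xi_{t+n+1}=0. \tag{6}$$

These are $(n+1)l+n$ homogeneous linear equations in $(n+1)p\ge(n+1)l+n+1$ unknowns, so they have a nonzero solution. Under (4), some $\xi_k$ in the block is also nonzero, since otherwise $G_k\delta_k=0$ and $H_k\delta_k=0$ throughout the block. Scale the solution so that some $\|\delta_k\|\ge1$ and, under (4), some $\|\xi_k\|\ge1$.

Every block starts and ends with $\xi=0$, so the solutions join into sequences $\{\delta_k\}$ and $\{\xi_k\}$ defined for all $k\ge0$. By construction, $\delta_k\not\to0$ and, under (4), $\xi_k\not\to0$.

Now run (1) twice with the same $x_0$, known input and noise, once with $d=0$ and once with $d=\delta$. By (5) the states differ by $\xi_k$, and by (6) the outputs coincide. Hence the estimates coincide, so the state biases of the two runs differ by $\xi_k$ and their attack biases differ by $\delta_{k-1}$. Thus (3) fails in at least one run, and under (4) the same is true of (2).

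(ii) Place side by side $p_a$ copies of the first scalar system below and $p_s$ copies of the second, each with its own estimator. The errors follow by substitution for $k\ge2$.

| | Actuator attack | Sensor attack |
|---|---|---|
| $x_{k+1}$ | $2x_k+u_k+d_k+w_k$ | $w_k$ |
| $y_k$ | $x_k+v_k$ | $x_k+d_k+v_k$ |
| $\hat x_k$ | $y_k$ | $0$ |
| $\hat d_{k-1}$ | $y_k-2y_{k-1}-u_{k-1}$ | $y_{k-1}$ |
| $\hat x_k-x_k$ | $v_k$ | $-w_{k-1}$ |
| $\hat d_{k-1}-d_{k-1}$ | $w_{k-1}+v_k-2v_{k-1}$ | $w_{k-2}+v_{k-1}$ |

The combined system has $l$ sensors and $l$ attacks, and it satisfies (4) because $G+H=I$. All the errors have zero mean, so the attacks are exponentially correctable. ∎

As in the original proof, the bound is attained both by a stable plant ($p_a=0$) and by unstable plants ($p_a\ge1$).

### 4.2. Scope of the Argument

The following remarks are not needed for the proof.

**Remark 4.4 (Constant matrices).** For a time-invariant system with $p>l$, a nonzero solution of $(A-I)\xi+G\delta=0$, $C\xi+H\delta=0$ gives a constant output-nulling trajectory. This is the familiar zero-dynamics attack at $z=1$ (cf. [Teixeira et al. 2015]), which underlies the Rosenbrock argument. It requires constant matrices and, when $\xi\ne0$, a change of initial state. The count (5)–(6) requires neither.

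**Remark 4.5 (Feedback).** The two runs in part (i) have equal outputs for every realization of the input and noise. If $u$ comes from a well-posed output feedback law, the pair $(u,y)$ of the unattacked loop therefore also solves the attacked loop. Part (i) thus holds in closed loop as well.

**Remark 4.6 (Unknown attack locations).** Part (ii), like the original theorem, takes the attacked channels as known. Suppose instead that an unknown set of at most $s$ of the $p$ channels is attacked. If $\min\{2s,p\}>l$, construct $\delta$ on $\min\{2s,p\}$ channels and write $\delta=d'-d''$, where each of $d'$ and $d''$ uses at most $s$ channels. These two attacks give the same outputs, so (3) fails for one of them. Hence $\min\{2s,p\}\le l$ is necessary for correctability. This splitting is the standard source of the factor two in [Pasqualetti et al. 2013; Fawzi et al. 2014].

## 5. EXAMPLES

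The two systems used for achievability in [Yong et al. 2017] can also be handled without a filter. We take $u_k=0$ and write $x^{(i)}$ for the $i$-th component of $x$.

### 5.1. Smart Grid Model (Sensor Attack)

Here $p=l=1$ and

$$A=\begin{bmatrix}0.9520&0.0936\\-0.9358&0.8584\end{bmatrix},\quad G=0,\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad H=1 .$$

The estimates $\hat x_k=0$ and $\hat d_{k-1}=y_{k-1}$ have biases $-A^kx_0$ and $CA^{k-1}x_0$. Since $(\operatorname{tr}A)^2<4\det A<4$, both eigenvalues of $A$ have modulus $\sqrt{\det A}<1$, and the biases decay exponentially.

### 5.2. Unstable System (Actuator & Sensor Attacks)

Here $p=l=2$ and

$$A=\begin{bmatrix}1.5&1\\0&0.1\end{bmatrix},\quad G=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad C=I,\quad H=\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$

The estimates

$$\hat x_k=\begin{bmatrix}y^{(1)}_k\\0\end{bmatrix},\qquad \hat d_{k-1}=\begin{bmatrix}y^{(1)}_k-1.5\,y^{(1)}_{k-1}\\y^{(2)}_{k-1}\end{bmatrix}$$

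have biases $-0.1^k\,x_0^{(2)}\begin{bmatrix}0&1\end{bmatrix}^\top$ and $0.1^{k-1}x_0^{(2)}\begin{bmatrix}1&1\end{bmatrix}^\top$, which again decay exponentially.

## 6. CONCLUSION

We gave an elementary proof that, in a known mode, the state and the attack signals of a linear stochastic system can both be recovered with vanishing bias only if the attacks do not outnumber the sensors. With one more attack channel than there are sensors, an attacker can act unseen and restore the state within $n+1$ steps, and can repeat this forever, however the matrices vary with time. Two scalar systems show that the bound is attained for every number of sensors.
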